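\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\df}{\mathrm{df}}

\begin{document}
\title{Parameterless Optimal Approximate Message Passing\\ without Proportional Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing (AMP) with soft thresholding needs one threshold per iteration. Mousavi, Maleki and Baraniuk proposed to choose these thresholds with Stein's unbiased risk estimate (SURE). The known optimality guarantees for this and related rules require the number of measurements $n$ to be proportional to the dimension $N$, and they measure the error on a fixed scale. We remove both restrictions. For a Gaussian matrix of any shape and deterministic signal and noise, we prove that SURE-tuned AMP, with a slightly smoothed count of active entries, follows the optimally tuned state evolution for $T$ iterations with \emph{relative} error $(T+\log nN)^{O(1)}/\sqrt K$. The effective dimension $K$ is at least $n/(1+\mathrm{SNR})$, and at least one seventh of the number of signal entries above the initial noise level. The result covers sublinear sparsity, dimensions up to $\exp(K^{c})$, noiseless measurements, and both sides of the Donoho--Tanner transition. In the proportional regime it improves the error exponent of Li and Wei from $1/3$ to $1/2$. No stability condition is assumed: we show that a nearly optimal threshold is automatically a stable one.
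\end{abstract}

\section{Introduction}

\subsection{Motivation}
In compressed sensing one observes $y=Ax_o+w$ and wishes to recover a sparse or nearly sparse vector $x_o\in\bR^N$. Throughout, $A\in\bR^{n\times N}$ has iid $N(0,1/n)$ entries, while $x_o$ and $w$ are deterministic and not both zero. The AMP algorithm \cite{DMM09} starts from $x^0=0$, $z^0=y$ and computes
\begin{equation}\label{eq:amp}
\begin{aligned}
\tilde x^t&=x^t+A^*z^t, & \sigma_t&=\|z^t\|/\sqrt n,\\
x^{t+1}&=\eta(\tilde x^t;\alpha_t\sigma_t),\qquad & z^{t+1}&=y-Ax^{t+1}+b_tz^t .
\end{aligned}
\end{equation}
Here $\eta(u;\tau)=\operatorname{sign}(u)(|u|-\tau)_+$ acts entrywise, and the usual Onsager coefficient is $b_t=\|x^{t+1}\|_0/n$. The thresholds $\alpha_t$ determine both the speed of the algorithm and its final error. The benchmark for both is the optimally tuned state evolution. With $Z\sim N(0,I_N)$, let
\begin{equation}\label{eq:se}
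\begin{gathered}
R(\sigma)=\inf_{\tau\ge0}\bE\|\eta(x_o+\sigma Z;\tau)-x_o\|^2,\qquad
\Psi(\sigma)=\Big(\frac{\|w\|^2+R(\sigma)}{n}\Big)^{1/2},\\
s_0^2=\frac{\|w\|^2+\|x_o\|^2}{n},\qquad s_{t+1}=\Psi(s_t).
\end{gathered}
\end{equation}
Then $R(s_t)$ is the smallest value of $\|x^{t+1}-x_o\|^2$ that state evolution predicts for any sequence of thresholds.

Mousavi, Maleki and Baraniuk \cite{MMB13} proposed to reach this benchmark without knowing $x_o$, by minimizing SURE at each iteration. Their guarantee rested on an unproved uniformity condition, and they proved a version for a smoothed SURE in \cite{MMB18}. Both papers fix $t$, the ratio $n/N$ and the limiting distribution of the signal entries, and then let $N\to\infty$. This leaves out two basic situations.
\begin{itemize}
\item[(i)] The signal has $k\ll N$ significant entries and $n\ll N$, for instance $n\asymp k\log(N/k)$.
\item[(ii)] The noise is small or absent, so the error falls through many orders of magnitude. A statement about the convergence rate must then be relative to the current error, and $t$ must be allowed to grow.
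\end{itemize}

Our main result, Theorem~\ref{thm:main}, covers both. One consequence is easy to state. Let
\[
k_0=\sum_{i}\min(x_{o,i}^2/s_0^2,\,1).
\]
If $x_o$ has $k\le n/2$ nonzero entries of equal magnitude and $\|w\|\le\|x_o\|$, then $k_0=k$. Once $k_0$ exceeds a fixed power of $T+\log nN$, the parameterless algorithm of Section~\ref{sec:scheme} satisfies, with high probability,
\[
\max_{t<T}\left|\frac{\|x^{t+1}-x_o\|^2}{R(s_t)}-1\right|\le\frac{(T+\log nN)^{O(1)}}{\sqrt{k_0}} .
\]
All constants are absolute. In particular they do not depend on $n/N$, on the noise level, or on the distance to the phase transition.

\subsection{Implications for LASSO}
A fixed point of \eqref{eq:amp} with $b<1$ minimizes $\frac12\|y-Ax\|^2+\lambda\|x\|_1$ for $\lambda=\alpha\sigma(1-b)$. In the proportional limit, $s_\infty=\lim_t s_t$ describes the LASSO with the best $\lambda$ \cite{BM12,MMB18}. Corollary~\ref{cor:main} gives a finite-sample count of the iterations needed to reach the error $R(s_\infty)$, with no search over $\lambda$.

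\subsection{Related Work}
Earlier approaches to tuning can be divided into three groups.
\begin{itemize}
\item[(i)] One can minimize an upper bound on the error \cite{BRT09}, or tune for a least favorable signal \cite{DMM11}. Neither choice is optimal for the signal at hand.
\item[(ii)] One can learn the parameters of a prior during the iterations \cite{VS13,KRFU14}. The guarantee of \cite{KRFU14} is for fixed $t$ in the proportional limit.
\item[(iii)] One can minimize an estimate of the risk. Besides \cite{MMB13,MMB18}, this is done for the LASSO in \cite{MM21} and for early stopping in \cite{BT24}, in both cases with $n\asymp N$.
\end{itemize}

The closest result belongs to the third group. Li and Wei \cite[Section~2.2]{LW24} choose the threshold that minimizes the next residual norm. After logarithmically many iterations they match the optimal state evolution with error $O(n^{-1/3}\log n)$. Their assumptions include $k$-sparsity with $k\asymp n\asymp N$, $\|x_o\|\asymp\|w\|$, $n>2k\log(N/k)$ and $N>2.3k$. We need none of these, and in their setting our error is $n^{-1/2}$ up to logarithms. On the other hand, they keep the unsmoothed Onsager coefficient, and their Gaussian approximation extends to $n/\log^4n$ iterations, whereas ours extends to a small power of $K$.

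Finite-sample state evolution for nonlinearities fixed in advance is proved in \cite{RV18,Ree25}, with bounds that grow at least exponentially in $t$. Takeuchi \cite{Tak25} studies Bayesian message passing asymptotically under sublinear sparsity.

Several of our tools are borrowed. Gaussian conditioning comes from \cite{Bol14,BM11}. Writing the iterates in an adaptive Gaussian basis, and splitting the remainder into a combination of earlier iterates and a small vector, follow \cite{LW24}. Threshold selection by SURE is due to Donoho and Johnstone \cite{DJ95}, and smoothing SURE for AMP to \cite{MMB18}. Kernels with vanishing moments are classical \cite{Tsy09}. What we add is the inequality in Lemma~\ref{lem:risk}(i), and an error analysis that is scale-free and needs no strict contraction.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\bI$ for an indicator, and $\phi$ for the standard normal density. The letter $Z$ denotes a standard normal variable or vector. We fix a number of iterations $T\ge1$ and an integer
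\[
\Lambda\ge T+\log(nN)+10,
\]
for example the smallest one. The letter $C$ denotes absolute constants that may change from line to line, while $C_0,C_1,\dots$ are fixed absolute constants. The hypotheses of our main theorems force $n$, and hence $\Lambda$, to be large. We therefore assume throughout that $\Lambda$ exceeds a suitable absolute constant.

\section{Our approach for tuning AMP}

\subsection{Intuitive explanation}
This subsection is informal and is not used in the proofs. The vector $\tilde x^t$ equals $x_o$ plus Gaussian noise of level $\sigma_t$ plus a remainder. One iteration multiplies the noise by $\sigma_{t+1}/\sigma_t$, and it multiplies most of the remainder by at most about $\sqrt{b_t}$. The remainder thus stays small relative to the noise if
\[
b_t\le\sigma_{t+1}^2/\sigma_t^2 .
\]
This can fail for an arbitrary threshold. It holds at the optimal one, because there the expected number of active entries is at most the risk divided by $\sigma_t^2$. For noiseless sparse signals the two sides become equal, so the proof cannot afford to lose a constant factor per iteration.

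A second difficulty is that the number of active entries is discontinuous. When about $K$ entries are active, a perturbation of norm $\sigma_t$ can push about $K^{2/3}$ entries across the threshold. This is much more than the natural fluctuation $\sqrt K$. We therefore smooth the count over a narrow window, with a kernel that introduces essentially no bias.

\subsection{Tuning scheme}\label{sec:scheme}
Let $Q$ be the polynomial of degree at most $\Lambda$ such that
\[
\int_{-1}^1(1-v^2)Q(v)q(v)\,dv=q(0)
\]
for every polynomial $q$ of degree at most $\Lambda$. Put $H(v)=(1-v^2)_+Q(v)$ and $\Delta=\Lambda^{-30}$. Define the smoothed indicator and the smoothed count by
\[
\psi_\alpha(u)=\int H(v)\,\bI(|u+\Delta v|>\alpha)\,dv,\qquad
\df(u;\alpha)=\sum_{i=1}^N\psi_\alpha(u_i).
\]
Entries farther than $\Delta$ from $\pm\alpha$ are counted exactly as in $\|\eta(u;\alpha)\|_0$. Up to an additive constant, the corresponding SURE is
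\[
S(u;\alpha)=\|\eta(u;\alpha)-u\|^2+2\,\df(u;\alpha).
\]
Let $\cA$ be the grid that divides $[0,\Lambda/2]$ into $\lceil\Lambda\sqrt n\rceil$ equal parts, endpoints included.

\begin{definition}\label{def:alg}
Parameterless AMP is the iteration \eqref{eq:amp} with
\[
\alpha_t=\arg\min_{\alpha\in\cA}S(\tilde x^t/\sigma_t;\alpha),\qquad
b_t=\df(\tilde x^t/\sigma_t;\alpha_t)/n .
\]
Ties go to the smallest $\alpha$, and the iterates are frozen if $z^t=0$.
\end{definition}

The algorithm uses only $y$, $A$ and $\Lambda$. The search over $\cA$ takes $O(\Lambda^2\sqrt n\,N)$ arithmetic operations, which is less than a multiplication by $A$ in the range of our theorems.

\subsection{Roadmap}
Section~\ref{sec:den} studies the tuning of a single denoising step. Section~\ref{sec:amp} states the results for AMP. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} lists what remains open.

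\section{Optimal parameter tuning for denoising problems}\label{sec:den}

\subsection{Optimizing the ideal risk}
For $\mu\in\bR^N$ and $\alpha\ge0$ define
\[
r(\alpha)=\bE\|\eta(\mu+Z;\alpha)-\mu\|^2,\qquad
P(\alpha)=\sum_i\bP(|\mu_i+Z_i|>\alpha),
\]
and let $D(\alpha)=r(\alpha)+1$ and $r_*=\inf_\alpha r(\alpha)$. If $\mu=x_o/\sigma$, then $r_*=R(\sigma)/\sigma^2$. The first part of the next lemma is the link between optimality and stability.

\begin{lemma}\label{lem:risk}
For every $\mu$ and $\alpha\ge0$:
\begin{itemize}
\item[(i)] $\sqrt{P(\alpha)}\le\sqrt{r(\alpha)}+\alpha\sqrt{r(\alpha)-r_*}$. In particular $P(\alpha)\le(1+\alpha)^2r(\alpha)$.
\item[(ii)] $r(\alpha)\le(1+\alpha^2)P(\alpha)+\|\mu\|^2$.
\item[(iii)] If $\alpha\le\Lambda/2$ and $0<\gamma\le4/\Lambda$, then $\sum_i\bP\big(\big||\mu_i+Z_i|-\alpha\big|\le\gamma\big)\le C\Lambda\gamma P(\alpha)$.
\item[(iv)] $\min_{\cA}r\le(1+1/n)(r_*+1)$.
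\end{itemize}
\end{lemma}

We also need the dependence of the optimal risk on the noise level. These facts are standard, and we include their short proof.

\begin{lemma}\label{lem:mono}
$R(\sigma)$ is nondecreasing, $R(\sigma)/\sigma^2$ is nonincreasing, and
\[
\tfrac17\sum_i\min(x_{o,i}^2,\sigma^2)\le R(\sigma)\le\|x_o\|^2 .
\]
If $x_o$ is $k$-sparse, then $R(\sigma)\le n_*\sigma^2$, where
\[
n_*=\inf_\alpha\big[k(1+\alpha^2)+(N-k)\bE\,\eta(Z;\alpha)^2\big]\le2k\log(N/k)+2k .
\]
\end{lemma}
See Section~\ref{pf:risk} for the proofs of both lemmas. It follows that
\begin{equation}\label{eq:sandwich}
\min(1,\sigma/s)\,\Psi(s)\le\Psi(\sigma)\le\max(1,\sigma/s)\,\Psi(s),
\end{equation}
and the same holds for $\sqrt R$. By induction, the state evolution of any threshold sequence stays above $s_t$. This is the greedy optimality observed in \cite{MMB13}.

\subsection{Accuracy of the empirical risk}
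Inside AMP the noise is not exactly Gaussian, and its direction depends on the data. We therefore need a statement that is uniform and tolerates perturbations. Let $G$ be an $N\times(T+2)$ matrix of iid $N(0,1)$ entries, and let
\[
\Omega=\{\theta\in\bR^{T+2}:\|\theta\|=1\}\times[e^{-\Lambda^2}s_0,\Lambda s_0]\times[0,\Lambda/2].
\]
For $(\theta,\sigma,\alpha)\in\Omega$, the quantities $r,P,D,r_*$ always refer to $\mu=x_o/\sigma$.

\begin{theorem}\label{thm:sure}
With probability at least $1-2e^{-\Lambda^2/4}$, the following holds for all $(\theta,\sigma,\alpha)\in\Omega$ and all $\zeta\in\bR^N$. If $u=\mu+G\theta+\zeta$ and $E=\Lambda^C(1+\|\zeta\|^2)$, then
\begin{align*}
\big|\,\|\eta(u;\alpha)-\mu\|-\sqrt{r(\alpha)}\,\big|&\le E,\\
|\df(u;\alpha)-P(\alpha)|&\le E\sqrt{D(\alpha)},\\
\big|S(u;\alpha)-\|u-\mu\|^2-r(\alpha)\big|&\le E\sqrt{D(\alpha)}.
\end{align*}
\end{theorem}
The term $\|u-\mu\|^2$ does not depend on $\alpha$. The error that matters for tuning is therefore governed by the risk itself, and $N$ enters only through $\Lambda$.

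\begin{corollary}\label{cor:sure}
On the same event, suppose that $r_*\le4n$ and that $\hat\alpha$ minimizes $S(u;\cdot)$ over $\cA$. Then, after increasing $C$ in the definition of $E$,
\[
\sqrt{r(\hat\alpha)}\le\sqrt{r_*}+E,\qquad \sqrt{P(\hat\alpha)}\le\sqrt{r_*}+E(1+r_*^{1/4}).
\]
\end{corollary}
See Section~\ref{pf:sure} for the proofs.

\section{Optimal tuning of AMP}\label{sec:amp}

\subsection{Formal statement of AMP features}
A \emph{tuning rule} chooses $\alpha_t\in[0,\Lambda/2]$ as a measurable function of $x_o$, $w$ and $(x^j,z^j,\tilde x^j)_{j\le t}$. It takes $b_t$ as in Definition~\ref{def:alg}. Parameterless AMP is one such rule, and rules that know the signal are also allowed.

\begin{lemma}\label{lem:rep}
Fix a tuning rule and let $n\ge\Lambda$. On an enlarged probability space there are an $N\times(T+2)$ standard Gaussian matrix $G$, a matrix $U$ with $T+2$ orthonormal columns, a matrix $W$ with $\|W\|\le1$, a square matrix $M$, and vectors $a^t\in\bR^{T+2}$ such that, for $t\le T$,
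\begin{gather*}
x_o-x^t=Wa^t,\qquad \|a^t\|^2=\|w\|^2+\|x^t-x_o\|^2,\\
A^*U=WM+G/\sqrt n,\qquad y-Ax^t=U\big(M^*a^t+G^*(x_o-x^t)/\sqrt n\big).
\end{gather*}
Moreover $\|M-I\|\le\Lambda^3/\sqrt n$ with probability at least $1-e^{-\Lambda^2}$.
\end{lemma}
See Section~\ref{pf:rep} for the proof. Since $z^t$ is a combination of the residuals $y-Ax^j$, we can write $z^t=\sqrt n\,\sigma_tU\theta^t$ with $\|\theta^t\|=1$. Then, exactly,
\begin{equation}\label{eq:xi}
\tilde x^t=x_o+\sigma_tG\theta^t+W\xi^t,\qquad\text{where }\ \xi^t=\sqrt n\,\sigma_tM\theta^t-a^t .
\end{equation}
Put $\omega_t=(\theta^t,\sigma_t,\alpha_t)$, and let $P_t,D_t$ be the values of $P,D$ at $\omega_t$. The next theorem bounds the remainder $\xi^t$ along any stable trajectory.

\begin{theorem}\label{thm:stab}
There are absolute constants $C_2,C_3$ with the following property. For any tuning rule there is an event $\mathcal E$ of probability at least $1-e^{-\Lambda^2/5}$ on which the bounds of Theorem~\ref{thm:sure} and Lemma~\ref{lem:rep} hold, together with the following implication.

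Let $t<T$, let $s_0=\lambda_0\ge\dots\ge\lambda_{t+1}\ge\|w\|/\sqrt n$ be positive numbers, and put $\kappa_j=n\lambda_{j+1}^2/\lambda_j^2$. Suppose that for all $j\le t$ we have $\omega_j\in\Omega$ and
\begin{equation}\label{eq:hyp}
\kappa_j\ge\Lambda^{C_3},\qquad \frac1{2\Lambda}\le\frac{\sigma_j}{\lambda_j}\le\Lambda,\qquad D_j\le\Lambda^3\kappa_j,\qquad \sqrt{P_j}\le\Big(1+\frac1\Lambda\Big)\sqrt{\kappa_j}.
\end{equation}
Then $\|\xi^j\|\le\Lambda^{C_2}\lambda_j$ for all $j\le t+1$.
\end{theorem}
See Section~\ref{pf:stab} for the proof.

\subsection{Optimality of the tuning procedure}
Define $K_t=ns_{t+1}^2/s_t^2$, and call $K=K_0$ the effective dimension. By Lemma~\ref{lem:mono}, $s_t$ is nonincreasing and $K\le K_t\le n$. With $\mathrm{SNR}=\|x_o\|^2/\|w\|^2$, the same lemma gives
\begin{equation}\label{eq:K}
K=\frac{\|w\|^2+R(s_0)}{s_0^2}\ \ge\ \frac n{1+\mathrm{SNR}}+\frac{k_0}7 .
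\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C$ such that the following holds for all $n,N,T,x_o,w$ with $K\ge\Lambda^{C_0}$. With probability at least $1-e^{-\Lambda^2/5}$, parameterless AMP satisfies
\begin{align}
\Big|\frac{\sigma_t}{s_t}-1\Big|&\le\frac{\Lambda^C}{\sqrt K}&&\text{for all }t\le T,\label{eq:main1}\\
\Big|\,\|x^{t+1}-x_o\|-\sqrt{R(s_t)}\,\Big|&\le\Lambda^C\Big(s_t+\sqrt{R(s_t)/K}\Big)&&\text{for all }t<T.\label{eq:main2}
\end{align}
Moreover, for all $t<T$ and $\alpha\in[0,\Lambda/2]$, the three bounds of Theorem~\ref{thm:sure} hold with $u=\tilde x^t/\sigma_t$, $\mu=x_o/\sigma_t$ and $E=\Lambda^C$.
\end{theorem}
See Section~\ref{pf:main} for the proof.

\medskip
\noindent\textbf{Remark:} In the setting of \cite{MMB13,MMB18}, $K\asymp N$ unless both the limiting signal and the limiting noise vanish. Theorem~\ref{thm:main} then gives their optimality conclusion for our rule, at rate $N^{-1/2}$ up to logarithms. Its last sentence is the counterpart, for the smoothed SURE, of the uniform accuracy that \cite[Theorem~4.8]{MMB13} assumes. The exponent $1/2$ in \eqref{eq:main1} cannot be improved in this setting, since for $w=0$ the variable $n\sigma_0^2/s_0^2$ is exactly $\chi^2_n$.

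\begin{corollary}\label{cor:main}
Under the hypotheses and on the event of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(i)] If $k_0\ge\Lambda^{C_0}$, then $\big|\,\|x^{t+1}-x_o\|^2/R(s_t)-1\big|\le\Lambda^C/\sqrt{k_0}$ for all $t<T$.
\item[(ii)] If $w=0$ and $x_o$ is $k$-sparse, then $\|x^t-x_o\|\le2(n_*/n)^{t/2}\|x_o\|$ for all $t\le T$.
\item[(iii)] Let $w\neq0$ and $\nu=ns_\infty^2/\|w\|^2$. If $\nu\log(ns_0^2/s_\infty^2)\le t<T$, then \eqref{eq:main2} holds with $s_\infty$ in place of $s_t$. If $x_o$ is $k$-sparse and $n>n_*$, then $\nu\le n/(n-n_*)$.
\end{itemize}
\end{corollary}
The proof is also in Section~\ref{pf:main}. The equation $n=n_*$ describes the Donoho--Tanner transition \cite{DMM09}, so (ii) gives geometric decay all the way to the transition.

So far optimality refers to state evolution, as it does in \cite{MMB13}. The next result shows that the benchmark also bounds the actual error of rules that know the signal.

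\begin{theorem}\label{thm:lower}
Let $n\ge\Lambda^{C_0}$ and fix any tuning rule. With probability at least $1-e^{-\Lambda^2/5}$, the following holds for every $t<T$ with $s_t\ge s_0/\Lambda$. If $b_j\le1$ for $j<t$ and $\sigma_j\le\Lambda s_0$ for $j\le t$, then
\[
\|x^{t+1}-x_o\|\ge\sqrt{R(s_t)}-\Lambda^Cs_t .
\]
\end{theorem}
See Section~\ref{pf:lower} for the proof.

\medskip
\noindent\textbf{Remark:} Suppose that $1+\mathrm{SNR}\le\Lambda^2$ and $n\ge\Lambda^{C_0+2}$. Then $s_t\ge s_0/\Lambda$ for all $t$, and $K\ge n/\Lambda^2$. The two theorems together show that, at every iteration, the error $\|x^{t+1}-x_o\|$ of parameterless AMP exceeds that of such a rule by at most $\Lambda^Cs_t$. Up to the factor $\Lambda^C$, this is the noise level of a single coordinate.

\section{Proofs of the main results}\label{sec:proofs}
We use Gaussian integration by parts, Gaussian concentration for Lipschitz functions, and Bernstein's inequality in their standard forms \cite{BLM13}.

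\subsection{Proof of Lemmas \ref{lem:risk} and \ref{lem:mono}}\label{pf:risk}
Let $Y_i=\mu_i+Z_i$ and
\[
f=-P'=\sum_i[\phi(\alpha-\mu_i)+\phi(\alpha+\mu_i)],\qquad
g=\sum_i\mu_i[\phi(\alpha-\mu_i)-\phi(\alpha+\mu_i)]\ge0 .
\]
The error $\eta(Y_i;\alpha)-\mu_i$ equals $Z_i-\alpha\operatorname{sign}(Y_i)$ if $|Y_i|>\alpha$, and $-\mu_i$ otherwise. Integration gives
\[
r=(1+\alpha^2)P-\alpha f-g+\sum_i\mu_i^2\,\bP(|Y_i|\le\alpha),\qquad r'=2\alpha P-2f,\qquad r''=2P-2g .
\]
The first formula proves (ii). The first two give
\begin{equation}\label{eq:key}
r-P-\frac\alpha2r'=\sum_i\mu_i^2\,\bP(|Y_i|\le\alpha)-g=\sum_i\mu_i\,\bE[Y_i\bI(|Y_i|\le\alpha)]\ge0 .
\end{equation}
The sign holds because, for $v>0$, the density of $Y_i$ at $v\operatorname{sign}(\mu_i)$ is at least its density at $-v\operatorname{sign}(\mu_i)$.

If $r'(\alpha)\ge0$, then (i) follows at once from \eqref{eq:key}. Otherwise we use that $r''\le2P(\alpha)$ on $[\alpha,\infty)$, so that
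\begin{equation}\label{eq:quad}
r(\alpha+v)\le r(\alpha)+r'(\alpha)v+P(\alpha)v^2\qquad(v\ge0).
\end{equation}
Minimizing over $v$ gives $|r'|\le2\sqrt{P(r-r_*)}$. Hence $P\le r+\alpha\sqrt{P(r-r_*)}$ by \eqref{eq:key}, and solving for $\sqrt P$ proves (i).

The Mills ratio bound $\phi(v)\le(v_++1)\bP(Z>v)$ gives $f\le2(\alpha+1)P$. Thus $\log P$ is $2\Lambda$-Lipschitz on $[0,\Lambda-1]$. The sum in (iii) equals $P((\alpha-\gamma)_+)-P(\alpha+\gamma)$, and (iii) follows.

Let $r_1(\alpha,m)$ be the risk of one coordinate with mean $m$. It is even in $m$, and
\begin{equation}\label{eq:r1}
\partial_mr_1=2m\,\bP(|m+Z|\le\alpha),\qquad r_1(\alpha,0)\le e^{-\alpha^2/2},\qquad r_1(\alpha,\infty)=1+\alpha^2 .
\end{equation}
So $r_1(\alpha,m)-r_1(\alpha,0)$ is nondecreasing in $\alpha$. For $\alpha\ge\Lambda/2$ this gives $r(\Lambda/2)\le r(\alpha)+Ne^{-\Lambda^2/8}\le r(\alpha)+1$. A minimizer $\alpha^\circ$ of $r$ on $[0,\Lambda/2]$ therefore has $r(\alpha^\circ)\le r_*+1$. If $\alpha^\circ$ is an endpoint, it lies in $\cA$. If not, then $r'(\alpha^\circ)=0$ and $P(\alpha^\circ)\le r(\alpha^\circ)$, and \eqref{eq:quad} at the next grid point proves (iv).

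We turn to Lemma~\ref{lem:mono}. For scalar $x$, the error $\eta(x+\sigma Z;\alpha\sigma)-x$ is the projection of $-x$ onto the interval $\sigma[Z-\alpha,Z+\alpha]$. Its absolute value is nondecreasing in $\sigma$, and hence so is $R$. For $x\ge0$ and $Z\le-1$ this error is at most $-\min(x,\sigma)$. Since $\bP(Z\le-1)>1/7$, the lower bound follows by symmetry. Letting $\tau\to\infty$ gives the upper bound. By \eqref{eq:r1}, $r_1$ increases with $|m|$ up to $1+\alpha^2$. Hence $R(\sigma)/\sigma^2$ is nonincreasing, and it is at most $n_*$ for $k$-sparse signals. The choice $\alpha^2=2\log(N/k)$ bounds $n_*$. \qed

\subsection{Proof of Theorem \ref{thm:sure} and Corollary \ref{cor:sure}}\label{pf:sure}
We first record the properties of the kernel.

\begin{lemma}\label{lem:kernel}
The function $\psi_\alpha(u)-\bI(|u|>\alpha)$ vanishes when $\big||u|-\alpha\big|>\Delta$, and is bounded by $7\Lambda^2$. The derivative $\psi_\alpha'$ is bounded by $\Lambda^C$ and is $\Lambda^C$-Lipschitz. For every $m\in\bR$,
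\[
|\bE\psi_\alpha(m+Z)-\bP(|m+Z|>\alpha)|\le1/N .
\]
\end{lemma}
\begin{proof}
Let $q$ be a polynomial of degree at most $\Lambda$, and put $|q|_2^2=\int_{-1}^1(1-v^2)q^2\,dv$. The Markov brothers' inequality states that $\sup|q'|\le\Lambda^2\sup|q|$ on $[-1,1]$. So $|q|\ge\frac12\sup|q|$ on a subinterval of length $1/(2\Lambda^2)$, which gives $\sup|q|\le6\Lambda^2|q|_2$. Since $|Q|_2^2=Q(0)$, we get $|Q|_2\le6\Lambda^2$ and $\int|H|\le7\Lambda^2$. Also $H$ is even, bounded by $\Lambda^C$ and $\Lambda^C$-Lipschitz. The first two assertions now follow from $\int H=1$ and
\[
\psi'_\alpha(u)=\Delta^{-1}\big[H((u-\alpha)/\Delta)-H((u+\alpha)/\Delta)\big].
\]

Let $p(m)=\bP(|m+Z|>\alpha)$. Then $|p^{(j)}|\le\int|\phi^{(j)}|\le\sqrt{j!}$, and $\bE\psi_\alpha(m+Z)=\int H(v)p(m+\Delta v)\,dv$. The moments of $H$ of orders $1,\dots,\Lambda$ vanish. Taylor's formula therefore bounds the bias by $7\Lambda^2\Delta^{\Lambda+1}\le1/N$.
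\end{proof}

Let $G_i\in\bR^{T+2}$ be the rows of $G$. For $\omega=(\theta,\sigma,\alpha)\in\Omega$ write $\psi=\psi_\alpha$ and
\[
Y=\mu+G\theta,\qquad d=\eta(Y;\alpha)-\mu,\qquad J_i=\bI(|Y_i|>\alpha),\qquad \delta_i=\big||Y_i|-\alpha\big| .
\]
Define a linear map $\cL:\bR^N\to\bR^{T+2}$ by
\[
\cL\zeta=\sum_i\big(\psi'(Y_i)\theta-J_iG_i\big)\zeta_i .
\]
Bars denote the same objects for a second parameter $\bar\omega\in\Omega$.

\begin{lemma}\label{lem:conc}
With probability at least $1-2e^{-\Lambda^2/4}$, we have $\max_i\|G_i\|\le\Lambda$ and, for all $\omega,\bar\omega\in\Omega$ and $0<\gamma\le1/\Lambda$:
\begin{itemize}
\item[(a)] $\big|\|d\|-\sqrt r\big|\le\Lambda^C$.
\item[(b)] $|\sum_i\psi(Y_i)-P|+\|G^*d-P\theta\|\le\Lambda^C\sqrt D$.
\item[(c)] $\sum_iJ_i\le\Lambda^CD$ and $\#\{i:\delta_i\le\gamma\}\le\Lambda^C(\gamma D+1)$.
\item[(d)] $\|(I-\theta\theta^*)\cL\|\le\sqrt P+\Lambda^C$.
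\item[(e)] $\|\cL\bar d+p\bar\theta-m\theta\|\le\Lambda^C\sqrt{\bar D}$ for some numbers $0\le p\le\sqrt{P\bar P}$ and $|m|\le\Lambda^{-9}\sqrt{D\bar D}$.
\item[(f)] $\|\cL x_o-m_0\theta\|\le\Lambda^C\|x_o\|$ for some number $|m_0|\le\Lambda^{-9}\sqrt D\,\|x_o\|$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Step I: Means.} Fix $\omega$ and $\bar\omega$. Lemma~\ref{lem:risk}(i) gives $P\le\Lambda^2r$. Integration by parts gives $\bE G^*d=P\theta$, and $\bE\sum_i\psi(Y_i)$ is within $1$ of $P$ by Lemma~\ref{lem:kernel}.

Let $\chi_i=\psi(Y_i)-J_i$, which depends only on $\langle G_i,\theta\rangle$. Integrating by parts, in the second line only in directions orthogonal to $\theta$, we obtain
\begin{align*}
\bE[G_i\psi(Y_i)\bar d_i]&=\theta\,\bE[\psi'(Y_i)\bar d_i]+\bar\theta\,\bE[\psi(Y_i)\bar J_i],\\
\bE[G_i\chi_i\bar d_i]&=\theta\,\bE[\langle G_i,\theta\rangle\chi_i\bar d_i]+(\bar\theta-\langle\theta,\bar\theta\rangle\theta)\,\bE[\chi_i\bar J_i].
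\end{align*}
Subtracting shows that $\bE\cL\bar d=-p\bar\theta+m\theta$, where
\[
p=\sum_i\bE[J_i\bar J_i]\le\sqrt{P\bar P},\qquad
m=\sum_i\bE\big[\chi_i\big(\langle G_i,\theta\rangle\bar d_i-\langle\theta,\bar\theta\rangle\bar J_i\big)\big].
\]
Split according to whether $|\langle G_i,\theta\rangle|\le\Lambda$. Lemmas~\ref{lem:kernel} and~\ref{lem:risk}(iii) give
\[
\sum_i\bE[\chi_i^2(1+\langle G_i,\theta\rangle^2)]\le C\Lambda^7\Delta P+N\Lambda^Ce^{-\Lambda^2/2}\le C\Lambda^9\Delta D .
\]
By the Cauchy--Schwarz inequality, $m^2\le C\Lambda^9\Delta D(\bar r+\bar P)\le\Lambda^{-18}D\bar D$. Replacing $\bar d$ by $x_o$ and $\bar J$ by $0$ gives $\bE\cL x_o=m_0\theta$, with $m_0$ as in (f).

\textbf{Step II: Fixed parameters.} We have $\bP(\|G_i\|>\Lambda)\le e^{-\Lambda^2/3}$, so $\max_i\|G_i\|\le\Lambda$ except with probability $e^{-\Lambda^2/4}$. In each of the sums below, multiply the $i$th term by $\bI(\|G_i\|\le\Lambda)$. Since $|d_i|\le\|G_i\|+\alpha$, this changes the mean of the sum by at most $1$, or by at most $\|x_o\|$ in (f).

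For independent terms bounded by $a$ whose second moments add up to at most $v$, Bernstein's inequality bounds the deviation of the sum by $C\Lambda^4(a+\sqrt v)$, except with probability $2e^{-\Lambda^4}$. We apply it coordinatewise with the following values, where $\gamma\le4/\Lambda$:
\[
\begin{array}{c|cccccc}
\text{sum}&\sum\psi(Y_i)&G^*d&\sum J_i&\sum\bI(\delta_i\le\gamma)&\cL\bar d&\cL x_o\\ \hline
a&\Lambda^C&\Lambda^C&1&1&\Lambda^C&\Lambda^C\|x_o\|\\
v&\Lambda^CD&\Lambda^CD&P&\Lambda^C\gamma D&\Lambda^C\bar D&\Lambda^C\|x_o\|^2
\end{array}
\]
This gives (b), (c), (e) and (f), and also $(\sum_iJ_i)^{1/2}\le\sqrt P+\Lambda^C$.

Part (a) is Gaussian concentration, because $\|d\|$ is $1$-Lipschitz in $G\theta$ and $\bE\|d\|^2=r$. For (d), note that $(I-\theta\theta^*)\cL=-(I-\theta\theta^*)G^*\operatorname{diag}(J)$. Given $G\theta$, this has the singular values of a standard Gaussian matrix of size $(T+1)\times\sum_iJ_i$. Its norm is therefore at most $(\sum_iJ_i)^{1/2}+\Lambda^C$. Each of these bounds also fails with probability at most $2e^{-\Lambda^4}$.

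\textbf{Step III: Uniformity.} Take a net of $\Omega$ with mesh $e^{-3\Lambda^2}$ in the coordinates $(\theta,\log\sigma,\alpha)$. It has at most $e^{C\Lambda^3}$ points. A union bound extends Step II to all pairs of net points and all dyadic $\gamma\in[e^{-\Lambda^2},4/\Lambda]$.

Since $\|\mu\|\le\sqrt n\,e^{\Lambda^2}$, passing to the nearest net point moves $\alpha$, $\mu_i$ and $Y_i$ by at most $e^{-\Lambda^2}$ when $\|G_i\|\le\Lambda$. The Lipschitz factors in our sums thus contribute a total change of at most $N\Lambda^Ce^{-\Lambda^2}\le1$. The indicator $J_i$ can change only if $\delta_i\le2e^{-\Lambda^2}$ at the net point. By (c) at that point this happens for at most $\Lambda^C$ indices, and each contributes at most $\Lambda^C$. For each $i$ the same event has probability at most $Ce^{-\Lambda^2}$, so the means, including $r$ and $P$, change by at most $1$. In (f) all these changes carry a factor $\|x_o\|$. For the second count in (c), round $\gamma+2e^{-\Lambda^2}$ up to a dyadic number. All the changes are absorbed by increasing $C$.
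\end{proof}

We now work on the event of Lemma~\ref{lem:conc}. By (c) and Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:Lnorm}
\|\psi'(Y)\|+\|\cL\|\le\Lambda^C\sqrt D .
\end{equation}
For $u=Y+\zeta$ define
\[
F(\zeta)=\df(u;\alpha)\,\theta-G^*(\eta(u;\alpha)-\mu).
\]
By (b), $\|F(0)\|\le\Lambda^C\sqrt D$. We linearize $F$ at $0$. Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:taylor}
|\df(u;\alpha)-\df(Y;\alpha)-\langle\psi'(Y),\zeta\rangle|\le\Lambda^C\|\zeta\|^2 .
\end{equation}
Since $\eta$ is linear between its kinks, for every $\gamma>0$,
\[
|\eta(Y_i+\zeta_i;\alpha)-\eta(Y_i;\alpha)-J_i\zeta_i|\le|\zeta_i|\,\bI(\delta_i\le|\zeta_i|)\le\gamma\,\bI(\delta_i\le\gamma)+\zeta_i^2/\gamma .
\]
Take $\gamma=D^{-1/3}/\Lambda$, multiply by $\|G_i\|\le\Lambda$, sum over $i$ and use (c). This yields
\begin{equation}\label{eq:lin}
\|F(\zeta)-\cL\zeta\|\le\Lambda^C\big(\sqrt D+\|\zeta\|^2D^{1/3}\big).
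\end{equation}

Part (a) gives $\big|\|\eta(u;\alpha)-\mu\|-\sqrt r\big|\le\Lambda^C+\|\zeta\|$, which proves the first bound of Theorem~\ref{thm:sure}. The second follows from (b), \eqref{eq:Lnorm} and \eqref{eq:taylor}. The third follows from these estimates, \eqref{eq:lin} and the identity
\[
S(u;\alpha)-\|u-\mu\|^2=\|\eta(u;\alpha)-\mu\|^2+2\langle\theta,F(\zeta)\rangle-2\langle\zeta,\eta(u;\alpha)-\mu\rangle .
\]

For the corollary, let $\alpha^\circ$ minimize $r$ over $\cA$. Lemma~\ref{lem:risk}(iv) gives $D(\alpha^\circ)\le r_*+7$. Since $S(u;\hat\alpha)\le S(u;\alpha^\circ)$,
\[
D(\hat\alpha)-D(\alpha^\circ)\le E\big(\sqrt{D(\hat\alpha)}+\sqrt{D(\alpha^\circ)}\big).
\]
Hence $\sqrt{r(\hat\alpha)}\le\sqrt{r_*}+E'$ with $E'=E+3$, and so $r(\hat\alpha)-r_*\le E'(2\sqrt{r_*}+E')$. Lemma~\ref{lem:risk}(i) now gives $\sqrt{P(\hat\alpha)}\le\sqrt{r_*}+\Lambda E'(1+r_*^{1/4})$. \qed

\subsection{Proof of Lemma \ref{lem:rep}}\label{pf:rep}
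We may assume $N\ge T+1$. Otherwise we append independent Gaussian columns to $A$ and zeros to each $x_o-x^t$, and delete the extra rows of $W$ and $G$ at the end.

Let $u_0$ be a fixed unit vector with $w=\|w\|u_0$, and put $g_0=\sqrt nA^*u_0$. We construct orthonormal families $V_i=[v_1,\dots,v_i]$ and $U_i=[u_0,\dots,u_i]$ for $i\le T+1$, with $Av_j$ in the span of $U_j$. Let $\mathcal F_i$ be generated by $V_i$, $U_i$, $AV_i$ and $A^*U_i$.

Given $\mathcal F_{i-1}$, we can run the algorithm for as long as $x_o-x^t$ stays in the span of $V_{i-1}$. Indeed, $y-Ax^t$ and $z^t$ are then known vectors in the span of $U_{i-1}$, so $A^*z^t$ and $x^{t+1}$ are known. At the first $t\le T$ for which $x_o-x^t$ leaves this span, let $v_i$ be its normalized orthogonal component. If there is no such $t$, let $v_i$ be any measurably chosen unit vector orthogonal to $V_{i-1}$. Define $\ell_i>0$ and the unit vector $u_i$ by
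\[
(I-U_{i-1}U_{i-1}^*)Av_i=\ell_iu_i .
\]

We claim that, given $\mathcal F_i$, the matrix $A_i=(I-U_iU_i^*)A(I-V_iV_i^*)$ has the law of the same projections applied to an independent copy of $A$. This is clear for $i=0$. Assume it for $i-1$. Since $v_i$ is $\mathcal F_{i-1}$-measurable, $A_{i-1}v_i=\ell_iu_i$ is conditionally independent of $A_{i-1}(I-v_iv_i^*)$, and $n\ell_i^2\sim\chi^2_{n-i}$. Given also $\ell_iu_i$, the latter matrix splits into two independent parts, its row along $u_i$ and $A_i$. This proves the claim. It also shows that $\sqrt n(I-V_iV_i^*)A^*u_i$ is conditionally $N(0,I-V_iV_i^*)$.

Let $\gamma_{ji}$ be new iid $N(0,1)$ variables, and set
\[
g_i=\sqrt n(I-V_iV_i^*)A^*u_i+\sum_{j=1}^i\gamma_{ji}v_j .
\]
Given the past, $g_i$ is $N(0,I_N)$. Hence $G=[g_0,\dots,g_{T+1}]$ is standard Gaussian. Now $\langle u_i,Av_j\rangle$ equals $0$ for $j<i$ and $\ell_i$ for $j=i$. So $A^*U=WM+G/\sqrt n$, where $U=U_{T+1}$, $W=[0,v_1,\dots,v_{T+1}]$, and the only nonzero entries of $M$ are
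\[
M_{00}=1,\qquad M_{ji}=\ell_i\bI(j=i)-\gamma_{ji}/\sqrt n\quad(1\le j\le i).
\]

Let $a^t=(\|w\|,\,V_{T+1}^*(x_o-x^t))$. Each $x_o-x^t$ lies in the span of $V_{T+1}$, which gives the first two identities. The vector $y-Ax^t=w+A(x_o-x^t)$ lies in the span of $U$, and computing $U^*(y-Ax^t)$ gives the last one. Finally, except with probability $e^{-\Lambda^2}$, all $|\gamma_{ji}|\le2\Lambda$ and all $\sqrt n|\ell_i-1|\le3\Lambda$. The Frobenius norm of $M-I$ is then at most $\Lambda^3/\sqrt n$. \qed

\subsection{Proof of Theorem \ref{thm:stab}}\label{pf:stab}
Let $\mathcal E$ be the intersection of the events in Lemmas~\ref{lem:rep} and~\ref{lem:conc}. The rest of the argument is deterministic. Write $d^j,\cL_j,F_j$ for the objects of Section~\ref{pf:sure} at $\omega_j$, and put $\zeta^j=W\xi^j/\sigma_j$. The update of $z$ in \eqref{eq:amp} and Lemma~\ref{lem:rep} give
\[
\sqrt n\,\sigma_0\theta^0=M^*a^0,\qquad
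\sqrt n\,\sigma_{j+1}\theta^{j+1}=M^*a^{j+1}+\frac{\sigma_j}{\sqrt n}F_j(\zeta^j).
\]
Therefore
\begin{equation}\label{eq:rec}
\xi^0=(MM^*-I)a^0,\qquad \xi^{j+1}=(MM^*-I)a^{j+1}+\frac{\sigma_j}{\sqrt n}MF_j(\zeta^j).
\end{equation}
In particular $\|\xi^0\|\le\Lambda^4s_0$ and $|\sigma_0/s_0-1|\le\Lambda^3/\sqrt n$.

Put $B=\Lambda^{C_2}$, $\kappa=\min_{j\le t}\kappa_j\le n$ and $c^i=\sigma_i\theta^i/\lambda_i$, so that $\|c^i\|\le\Lambda$. We construct by induction a decomposition
\begin{equation}\label{eq:split}
\xi^j/\lambda_j=\sum_{i<j}\beta_{j,i}c^i+\rho^j,\qquad\text{with }\ \|\beta_j\|_1\le B,\quad\|\xi^j\|\le B\lambda_j,
\end{equation}
starting from $\rho^0=\xi^0/\lambda_0$. In this proof the constants $C$ and $C_1$ do not depend on $C_2$ or $C_3$. We choose $C_3$ last, and large enough that $\kappa\ge B^{12}$. Suppose that \eqref{eq:split} holds up to some $j\le t$, and let $L=\kappa_j^{-1/2}\cL_jW$. By \eqref{eq:Lnorm}, Lemma~\ref{lem:conc}(d) and \eqref{eq:hyp},
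\begin{equation}\label{eq:L}
\|L\|\le\Lambda^C,\qquad\|(I-\theta^j\theta^{j*})L\|\le1+2/\Lambda .
\end{equation}

\textbf{Step I: The recursion is nearly linear.} Since $\eta$ is nonexpansive,
\begin{equation}\label{eq:proxy}
\|x^{i+1}-x_o-\sigma_id^i\|\le\|\xi^i\|\le B\lambda_i\qquad(i\le j).
\end{equation}
Recall that $\sqrt{\kappa_j}\,\lambda_j=\sqrt n\,\lambda_{j+1}$. With Lemma~\ref{lem:conc}(a) and \eqref{eq:hyp}, this gives $\|a^{j+1}\|\le\Lambda^C\sqrt n\,\lambda_{j+1}$. Also $\|\zeta^j\|\le2\Lambda B$. Inserting \eqref{eq:lin} into \eqref{eq:rec}, we obtain
\begin{equation}\label{eq:step1}
\Big\|\frac{\xi^{j+1}}{\lambda_{j+1}}-L\frac{\xi^j}{\lambda_j}\Big\|\le\Lambda^C\big(1+B^2\kappa^{-1/6}+Bn^{-1/2}\big)\le\Lambda^C .
\end{equation}

\textbf{Step II: The action of $L$ on $c^i$.} The definition of $\xi^i$ gives
\[
\sqrt n\,\lambda_iWMc^i=x_o-x^i+W\xi^i .
\]
By \eqref{eq:proxy} and the bound on $M-I$, the vector $Wc^i$ is therefore within $\Lambda^CB/\sqrt\kappa$ of
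\[
-\frac{\sigma_{i-1}}{\lambda_{i-1}\sqrt{\kappa_{i-1}}}\,d^{i-1}\quad\text{if }1\le i<j,\qquad\qquad\frac{x_o}{\sqrt n\,s_0}\quad\text{if }i=0 .
\]
Apply Lemma~\ref{lem:conc}(e) with $\omega=\omega_j$ and $\bar\omega=\omega_{i-1}$, or part (f) if $i=0$. With the convention $c^{-1}=0$, we get
\begin{equation}\label{eq:step2}
\|Lc^i-p'_ic^{i-1}-m'_ic^j\|\le\Lambda^CB/\sqrt\kappa .
\end{equation}
For $i\ge1$, by \eqref{eq:hyp}, the coefficients satisfy
\[
|p'_i|\le\sqrt{\frac{P_jP_{i-1}}{\kappa_j\kappa_{i-1}}}\le\Big(1+\frac1\Lambda\Big)^2,\qquad
|m'_i|\le\Lambda^{-9}\,\frac{\sigma_{i-1}}{\lambda_{i-1}}\,\frac{\lambda_j}{\sigma_j}\sqrt{\frac{D_jD_{i-1}}{\kappa_j\kappa_{i-1}}}\le\frac1\Lambda .
\]
For $i=0$ we have $p'_0=0$, and $|m'_0|\le1/\Lambda$ because $\|x_o\|\le\sqrt n\,s_0$. In all cases $|p'_i|+|m'_i|\le1+4/\Lambda$.

\textbf{Step III: Closing the induction.} Apply $L$ to \eqref{eq:split}. Define $\beta_{j+1}$ by collecting the terms $\beta_{j,i}(p'_ic^{i-1}+m'_ic^j)$ and the component of $L\rho^j$ along $c^j$. Put everything else into $\rho^{j+1}$: the component of $L\rho^j$ orthogonal to $c^j$, the error in \eqref{eq:step1}, and the errors from \eqref{eq:step2}. The last of these add up to at most $\Lambda^CB^2/\sqrt\kappa\le\Lambda^C$. By \eqref{eq:L}, for some $C_1\ge4$,
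\begin{align*}
\|\rho^{j+1}\|&\le(1+2/\Lambda)\|\rho^j\|+\Lambda^{C_1},\\
\|\beta_{j+1}\|_1&\le(1+4/\Lambda)\|\beta_j\|_1+\Lambda^{C_1}\|\rho^j\| .
\end{align*}
The first inequality does not involve $\beta$, and there are fewer than $\Lambda$ steps. Hence $\|\rho^{j+1}\|\le\Lambda^{C_1+2}$ and $\|\beta_{j+1}\|_1\le\Lambda^{2C_1+4}$. So \eqref{eq:split} holds for $j+1$ with $C_2=2C_1+6$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{pf:main}
We work on $\mathcal E$ and use Theorem~\ref{thm:stab} with $\lambda_j=s_j$, so that $\kappa_j=K_j\ge K$. By \eqref{eq:xi},
\begin{equation}\label{eq:sigma}
\big|\sqrt n\,\sigma_t-\|a^t\|\big|\le\|\xi^t\|+\Lambda^3\sigma_t .
\end{equation}
Let $B=\Lambda^{C_2}$ and $\epsilon=\Lambda^{C_4}/\sqrt K$. The constant $C_4$ is chosen below, and $C_0$ is chosen afterwards, large enough that $\epsilon\le\Lambda^{-3}$. We prove by induction on $t\le T$ that
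\[
|\sigma_t/s_t-1|\le(t+1)\epsilon,\qquad\|\xi^t\|\le Bs_t,
\]
and that the hypotheses of Theorem~\ref{thm:stab} hold for all $j<t$. The case $t=0$ was noted after \eqref{eq:rec}.

Assume the claim for some $t<T$. Then $|\sigma_t/s_t-1|\le\Lambda^{-2}$. Since $K\ge1$, we have $s_t\ge n^{-T/2}s_0$, so $\omega_t\in\Omega$. By \eqref{eq:xi},
\[
\tilde x^t/\sigma_t=x_o/\sigma_t+G\theta^t+\zeta^t,\qquad\|\zeta^t\|\le2B .
\]
Lemma~\ref{lem:mono} gives
\[
r_*=R(\sigma_t)/\sigma_t^2\le(1+3\Lambda^{-2})R(s_t)/s_t^2\le(1+3\Lambda^{-2})K_t\le4n .
\]
Thus Theorem~\ref{thm:sure} and Corollary~\ref{cor:sure} apply with $E=\Lambda^C$, where $C$ does not depend on $C_4$ or $C_0$. This proves the last sentence of Theorem~\ref{thm:main} at time $t$. For $C_0$ large it also gives $D_t\le4K_t$ and
\[
\sqrt{P_t}\le(1+2\Lambda^{-2})\sqrt{K_t}+E(1+2K_t^{1/4})\le(1+1/\Lambda)\sqrt{K_t}.
\]
So \eqref{eq:hyp} holds for $j=t$, and Theorem~\ref{thm:stab} gives $\|\xi^{t+1}\|\le Bs_{t+1}$.

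Theorem~\ref{thm:sure} and Corollary~\ref{cor:sure}, with $r(\alpha_t)\ge r_*$, also give
\begin{equation}\label{eq:err}
\big|\,\|x^{t+1}-x_o\|-\sqrt{R(\sigma_t)}\,\big|\le2E\sigma_t\le4Es_t .
\end{equation}
Hence $\big|\|a^{t+1}\|-\sqrt n\,\Psi(\sigma_t)\big|\le4Es_t$. Combine this with \eqref{eq:sigma} and \eqref{eq:sandwich}, and divide by $\sqrt n\,s_{t+1}=\sqrt{K_t}\,s_t$:
\[
\Big|\frac{\sigma_{t+1}}{s_{t+1}}-1\Big|\le(t+1)\epsilon+\frac{4E+B+\Lambda^3\sigma_{t+1}/s_{t+1}}{\sqrt K}.
\]
This first shows that $\sigma_{t+1}\le2s_{t+1}$. It then closes the induction, provided that $\Lambda^{C_4}\ge4E+B+2\Lambda^3$. We have proved \eqref{eq:main1}. The bound \eqref{eq:main2} follows from \eqref{eq:err} and from \eqref{eq:sandwich} for $\sqrt R$.

For the corollary we may take $C_0\ge2C+2$, with $C$ as in \eqref{eq:main2}. Both $K$ and $R(s_t)/s_t^2$ are at least $k_0/7$, which gives (i). If $w=0$, then $R(s_t)=ns_{t+1}^2\ge Ks_t^2$, so \eqref{eq:main2} gives $\|x^{t+1}-x_o\|\le2\sqrt n\,s_{t+1}$. Lemma~\ref{lem:mono} gives $s_{t+1}^2\le(n_*/n)s_t^2$, and (ii) follows.

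If $w\ne0$, then $s_\infty>0$, and $s_\infty=\Psi(s_\infty)$ because $\Psi$ is continuous by \eqref{eq:sandwich}. Thus $R(s_\infty)/(ns_\infty^2)=1-1/\nu$, which is at most $n_*/n$ for $k$-sparse signals. Lemma~\ref{lem:mono} gives
\[
s_{t+1}^2-s_\infty^2\le(1-1/\nu)(s_t^2-s_\infty^2).
\]
For $t$ in the stated range we get $s_t^2\le(1+1/n)s_\infty^2$, and so $0\le\sqrt{R(s_t)}-\sqrt{R(s_\infty)}\le s_\infty$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
We work on $\mathcal E$ and now take $\lambda_j=s_0$, so that $\kappa_j=n$. Let $B=\Lambda^{C_2}$ and $\epsilon=\Lambda^{C_5}/\sqrt n$, with $C_5$ chosen below and $C_0$ large enough that $\epsilon\le\Lambda^{-3}$. We prove by induction on $j\le t$ that
\[
\sigma_j\ge(1-(j+1)\epsilon)s_j,\qquad\|\xi^j\|\le Bs_0,
\]
and that the hypotheses of Theorem~\ref{thm:stab} hold at all earlier times. The case $j=0$ is as before.

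Assume the claim for $j$. Then $s_0/(2\Lambda)\le\sigma_j\le\Lambda s_0$, so $\omega_j\in\Omega$ and $\|\zeta^j\|\le2\Lambda B$. Theorem~\ref{thm:sure} applies with $E=\Lambda^C$, where $C$ does not depend on $C_5$ or $C_0$. It gives
\begin{equation}\label{eq:low}
\|x^{j+1}-x_o\|\ge\sqrt{R(\sigma_j)}-\Lambda Es_0 .
\end{equation}
Suppose that $j<t$. Since $b_j\le1$, the same theorem gives $P_j\le n+E\sqrt{D_j}$. Lemma~\ref{lem:risk}(ii) gives $D_j\le\Lambda^2P_j+5\Lambda^2n$. Together these imply $\sqrt{P_j}\le\sqrt n+3\Lambda E$, and then $D_j\le\Lambda^3n$. So \eqref{eq:hyp} holds at time $j$, and $\|\xi^{j+1}\|\le Bs_0$. By \eqref{eq:sigma}, \eqref{eq:low} and \eqref{eq:sandwich},
\[
(1+\Lambda^3/\sqrt n)\,\sigma_{j+1}\ge(1-(j+1)\epsilon)s_{j+1}-(\Lambda E+B)s_0/\sqrt n .
\]
Since $s_0\le\Lambda s_{j+1}$, the induction closes for $C_5$ large.

Finally, use \eqref{eq:low} with $j=t$. We have $\sqrt{R(\sigma_t)}\ge(1-\Lambda\epsilon)\sqrt{R(s_t)}$, $\sqrt{R(s_t)}\le\sqrt n\,s_0$ and $s_0\le\Lambda s_t$, and the theorem follows. \qed

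\section{Conclusions}\label{sec:conc}
We have shown that parameterless AMP attains the optimally tuned state evolution, up to a small relative error, whenever the effective dimension exceeds a fixed power of $T+\log nN$. No proportionality between $k$, $n$ and $N$ is needed, and the noise may vanish. The reason is that minimizing the risk also keeps the iteration stable.

Some limitations remain. The powers of $\Lambda$ are large and we have not optimized them, so the bounds do not predict the behavior at moderate sizes, and we report no simulations. The number of iterations is limited to a small power of $K$, and the matrix must be Gaussian. Theorem~\ref{thm:lower} compares only with rules that keep $b_t\le1$ and $\sigma_t\le\Lambda s_0$, and only while $s_t\ge s_0/\Lambda$. Finally, our proof does not show whether the rate $K^{-1/2}$ holds in this generality for the unsmoothed count.

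\end{document}
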